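# Matrix-Adapted Norms Beyond the Noise-Sensitivity Phase Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A $k$-sparse vector $x^0\in\mathbb R^N$ is observed through $y=Ax^0+z^0$, where $A$ is $n\times N$ and $z^0\sim\mathsf N(0,\sigma^2I)$. For Gaussian $A$ with $n/N\to\delta$ and $k/n\to\rho$, Donoho, Maleki and Montanari found that the worst-case noise sensitivity of $\ell_1$-penalized least squares is finite exactly below the $\ell_1$–$\ell_0$ equivalence curve. We ask how far this curve moves when the $\ell_1$ norm is replaced by a norm that may depend on $A$, though not on $y$.

It moves to the limit $\rho=1$. For every $\rho<1$ and $\alpha>0$ there is a norm, equivalent to the Euclidean norm with dimension-free distortion, whose noise sensitivity is at most $C(\delta,\rho,\alpha)$ at each $k$-sparse signal, with probability $1-\alpha$ over $A$. For iid signals of finite variance the probability tends to one, if the norm may also depend on their law.

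For the fitted values $A\hat x$ no assumption on the matrix is needed. Every $A$ admits a seminorm penalty whose prediction risk is at most $(2+o(1))\sigma^2k\log(N/k)$ as $k/N\to0$. If also $2k\log(N/k)/n\to\beta\in(0,\infty)$, the risk is at most $(1-e^{-\beta}+o(1))n\sigma^2$. For Gaussian $A$ no estimator has a smaller worst-case constant.

The penalties come from optimal transport of Gaussian measure and from averaging over nearby matrices. These are existence results, and we give no efficient way to evaluate the penalties.

**Key words:** Convex regularization. Donoho–Tanner phase transition. Laguerre cells. Minimax risk.

## 1 Introduction

We observe
$$y=Ax^0+z^0,\qquad z^0\sim\mathsf N(0,\sigma^2I_n),\tag{1.1}$$
where $x^0$ has at most $k$ nonzero entries. We estimate $x^0$ by a solution $\hat x$ of
$$\text{minimize}\quad\tfrac12\|y-Ax\|^2+\lambda J(x),\tag{1.2}$$
with $J$ convex. Throughout, $\|\cdot\|$ is the Euclidean norm.

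Take $J=\|\cdot\|_1$ (the LASSO), let $A$ have iid $\mathsf N(0,1/n)$ entries, and let $n/N\to\delta$, $k/n\to\rho$. Donoho, Maleki and Montanari [DMM11] computed the worst case of the *noise sensitivity* $\|\hat x-x^0\|^2/(N\sigma^2)$ under optimal tuning. It equals
$$\frac{M^\pm(\delta\rho)}{1-M^\pm(\delta\rho)/\delta}\quad\text{when } M^\pm(\delta\rho)<\delta,$$
and is infinite otherwise. Here $M^\pm$ is the minimax risk of scalar soft thresholding. The underlying risk formula was proved in [BM12]. The boundary $\rho=\rho_{\rm MSE}(\delta)$ coincides with the Donoho–Tanner curve for noiseless $\ell_1$ recovery.

Unrestricted decoders remain stable up to $\rho=1$ [WV12], and the gap is commonly regarded as the price of convexity. The sharp theory behind that view [CRPW12, ALMT14, CM22] treats penalties chosen independently of $A$. Yet the matrix is known before the data arrive, so the penalty could be adapted to it.

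Convexity remains a real restriction after such adaptation. For every convex $J$ the map $y\mapsto A\hat x$ is nonexpansive. A good fit must preserve exponentially many subspaces and contract the noise around each of them, without expanding any distance in between.

### 1.1 Results

We show that this can be done.

* **The phase boundary.** For Gaussian $A$ and every $\rho<1$, a well-conditioned norm $J_A$ gives bounded noise sensitivity at each sparse signal, with any prescribed probability below one (Theorem 3.2). In the game of [DMM11], where the researcher knows the law of the iid signal, the probability tends to one for every law of finite variance (Corollary 3.3).
* **The fit, for every matrix.** For arbitrary $A$ and $k<n$, a seminorm penalty satisfies an oracle inequality for $A\hat x$ with leading constant one and an explicit remainder (Theorem 3.1).
* **Optimality.** No estimator is stable for $k>n$. For Gaussian $A$, when $k/N\to0$ and $2k\log(N/k)/n\to\beta$, the remainder in Theorem 3.1 is asymptotically minimax among all estimators (Proposition 3.4).

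### 1.2 Structure of the Argument

The argument has two steps.

First, given a prior on a union of subspaces, we transport Gaussian measure optimally onto it. The convex potential of the transport has large subdifferentials. The entropy they lose is governed by the number and dimension of the subspaces, whatever the amplitudes of the signals. A minimax argument then removes the prior.

This penalty is a function of $Ax$, so it is blind to $\ker A$. In the second step we average the penalties attached to random perturbations of $A$. Averaging creates a kink in the kernel directions, together with an unwanted slope. A square-function inequality shows that the slope is small at most perturbation scales, while the kink is present at all small scales.

### 1.3 Scope

Our construction does not yield a polynomial-time decoder. The constant in Theorem 3.2 is large, and we do not claim a smaller MSE than the LASSO's below $\rho_{\rm MSE}$. Constants are shown to be sharp only for the fit, and only when $k/N\to0$.

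## 2 Minimax MSE of Convex Denoising

For a nonempty closed convex set $K\subset\mathbb R^n$, write
$$\varphi_K(\theta)=\sup_{g\in K}\langle g,\theta\rangle,\qquad K(\theta)=\{g\in K:\langle g,\theta\rangle=\varphi_K(\theta)\}$$
for its support function and for the face exposed by $\theta$. The letter $Z$ denotes a standard Gaussian vector.

If $J$ is finite and convex, every solution of (1.2) satisfies
$$\langle y-A\hat x,\,A(\hat x-x)\rangle\ge\lambda\,\big(J(\hat x)-J(x)\big)\qquad\text{for all }x.\tag{2.1}$$
This gives a standard bound (cf. [OH16]).

**Lemma 2.1.** *Suppose $J(x)=\varphi_K(Ax)$ is finite and $\lambda=\sigma$. For all $x^0,x\in\mathbb R^N$,*
$$\|A(\hat x-x^0)\|^2\le\|A(x-x^0)\|^2+\sigma^2\operatorname{dist}^2\big(z^0/\sigma,K(Ax)\big).$$

*Proof.* Let $D=A(\hat x-x)$ and $g\in K(Ax)$. Then $J(\hat x)-J(x)\ge\langle g,D\rangle$, so (2.1) gives $\langle A(\hat x-x^0),D\rangle\le\langle z^0-\sigma g,D\rangle$. Hence
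$$\|A(\hat x-x^0)\|^2-\|A(x-x^0)\|^2\le2\langle z^0-\sigma g,D\rangle-\|D\|^2\le\|z^0-\sigma g\|^2.\qquad\square$$

We therefore need a convex set with a large face in every signal direction. For $0<k<n$ and $H\ge0$, define
$$H^+=H+k\log\Big(1+\sqrt{2H/k}\Big),\qquad w(n,k,H)=\Big(1-\frac kn\Big)\exp\Big\{-\frac{H^+}{n-k}\Big\}.$$
From $e^{-s}\ge1-s$ we get
$$n(1-w^2)\le2k+2H^+.\tag{2.2}$$

**Theorem 2.2.** *Let $\Theta$ be a union of at most $e^H$ subspaces of $\mathbb R^n$, each of dimension at most $k$, where $1\le k<n$. There is a closed convex set $K=-K$ such that, for every $\theta\in\Theta$, the face $K(\theta)$ is nonempty and*
$$\mathbb E\operatorname{dist}^2(Z,K(\theta))\le n\big(1-w(n,k,H)^2\big).$$

Nothing is assumed about the relative position of the subspaces. The proof is in Sections 4.1 and 4.2.

## 3 Main Results

### 3.1 Terminology

In statements about sparse vectors we put $H=\log\binom Nk$. We call $A$ *Gaussian* if its entries are iid $\mathsf N(0,1/n)$, independent of $x^0$ and $z^0$.

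In the *large-system limit*, $n/N\to\delta\in(0,1)$ and $k/n\to\rho\in(0,1)$. Then $w(n,k,H)$ converges to
$$w_*=w\big(\delta,\ \delta\rho,\ H_2(\delta\rho)\big)>0,$$
where $H_2$ is the binary entropy in nats.

### 3.2 Statements

**Theorem 3.1 (Every matrix).** *Let $A$ be any $n\times N$ matrix, and let $1\le k<n$, $k\le N$. There is a seminorm $J$, depending only on $A$ and $k$, with the following property. For all $\sigma>0$ and $x^0\in\mathbb R^N$, the solutions of (1.2) with $\lambda=\sigma$ satisfy*
$$\mathbb E\|A(\hat x-x^0)\|^2\le\min_{\|x\|_0\le k}\|A(x-x^0)\|^2+n\sigma^2\big(1-w(n,k,H)^2\big).$$

By (2.2), the last term is at most $(2+o(1))\sigma^2k\log(N/k)$ as $k/N\to0$.

**Theorem 3.2 (Bounded noise sensitivity for all $\rho<1$).** *Let $A$ be Gaussian, take the large-system limit, and fix $\alpha\in(0,1)$. There are constants $c,C>0$ depending only on $(\delta,\rho,\alpha)$, and for all large $N$ a Borel family of norms $J_A$ on $\mathbb R^N$, with the following property. For each $k$-sparse $x^0$, with probability at least $1-\alpha$ over $A$:*

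1. *$c\sqrt n\,\|x\|\le J_A(x)\le C\sqrt n\,\|x\|$ for all $x$.*
2. *For all $h\in\mathbb R^N$,*
$$J_A(x^0+h)-J_A(x^0)\ge\sqrt n\,\big(c\|h\|-4\|Ah\|\big).\tag{3.1}$$
3. *For every $\sigma>0$, the solution of (1.2) with $J=J_A$ and $\lambda=\sigma$ is unique, and*
$$\frac{\mathbb E_{z^0}\|\hat x-x^0\|^2}{N\sigma^2}\le C,\qquad\frac{\mathbb E_{z^0}\|A(\hat x-x^0)\|^2}{n\sigma^2}\le1-w_*^2+\alpha.$$

The norm $J_A$ does not depend on $x^0$, $y$ or $\sigma$. In [DMM11] the signal is iid with a law $\nu$ known to the researcher. In that setting the exceptional probability disappears.

**Corollary 3.3.** *Let $A$ be Gaussian, $n/N\to\delta\in(0,1)$ and $\rho\in(0,1)$. There are $c,C>0$ depending only on $(\delta,\rho)$ such that the following holds. Let $x^0$ have iid entries with law $\nu$, where $\nu(\{0\})\ge1-\delta\rho$ and $\nu$ has finite variance. Then there are norms $J_{A,\nu}$, obeying item 1 above, such that for every $\sigma>0$ the solution of (1.2) with $\lambda=\sigma$ satisfies*
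$$\mathbb P\big\{\|\hat x-x^0\|^2\le CN\sigma^2\big\}\to1.$$

**Proposition 3.4 (Optimality).** *Let $A$ be Gaussian, and take infima over all estimators $\hat x(y,A)$.*

*(a) If $k>n$, then $\inf_{\hat x}\sup_{\|x^0\|_0\le k}\mathbb E\|\hat x-x^0\|^2=\infty$.*

*(b) If $k/N\to0$ and $2k\log(N/k)/n\to\beta\in(0,\infty)$, then*
$$\inf_{\hat x}\sup_{\|x^0\|_0\le k}\frac{\mathbb E\|A(\hat x-x^0)\|^2}{n\sigma^2}\longrightarrow1-e^{-\beta},$$
*and the bound of Theorem 3.1 attains this limit.*

### 3.3 Interpretation

Exact noiseless recovery by a matrix-adapted norm is easy to arrange. Take as unit ball the convex hull of the $k$-sparse vectors with $\|Ax\|=1$. Points of a sphere are extreme, so this norm recovers $x^0$ whenever $x^0$ is the only $k$-sparse solution. That observation gives no bound uniform over signal amplitudes.

Inequality (3.1) does give such a bound. Let $z^0$ be arbitrary and $\lambda>0$. Suppose the objective (1.2) at $x^0+h$ exceeds its value at $x^0$ by at most $E$. Then
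$$\tfrac12\|Ah\|^2-\big(\|z^0\|+4\lambda\sqrt n\big)\|Ah\|+c\lambda\sqrt n\,\|h\|\le E,$$
and therefore
$$\|h\|\le\frac{(\|z^0\|+4\lambda\sqrt n)^2+2E}{2c\lambda\sqrt n}.\tag{3.2}$$
So the estimator tolerates adversarial noise and inexact minimization. It also tolerates miscalibration: with $J_A$ held fixed, (3.1) holds with constant $c/2$ for every matrix within $c/8$ of $A$ in operator norm.

### 3.4 Comparison to other phase transitions

Nonconvex scalar shrinkage in approximate message passing moves the boundary slightly above $\rho_{\rm MSE}$ [DJM13]. The boundary $\rho=1$ found here is that of unrestricted decoding [WV12].

For the fit, the constrained LASSO has small-noise sensitivity $\min\{M^\pm(\delta\rho)/\delta,\,1\}$ per measurement [OH16]. Above $\rho_{\rm MSE}$ it removes no noise from $y$. As $k/N\to0$ this expression becomes $\min\{\beta,1\}$, with a transition at $\beta=1$. The matrix-adapted value $1-e^{-\beta}$ is smaller for every $\beta>0$ and has no transition.

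## 4 The Construction

### 4.1 Laguerre cells

We use the dimensional form of Talagrand's transport inequality [Tal96, BGG18]. Let $W$ have a density on $\mathbb R^d$, finite second moment, and differential entropy $\mathsf h(W)$. Then $W$ can be coupled with a standard Gaussian $Z$ so that
$$\mathbb E\langle Z,W\rangle\ge d\,e^{\mathsf h(W)/d}\big/\sqrt{2\pi e}.\tag{4.1}$$

Write $\Theta=\bigcup_jV_j$. After enlarging the subspaces we may assume $\dim V_j=k$. Put $d=n-k$, $w=w(n,k,H)$ and $R=n(1-w^2)$.

Let $F\subset\Theta$. Call a family $(T_\theta)_{\theta\in F}$ of maps in $L^2(\mathsf N(0,I_n);\mathbb R^n)$ *monotone* if, for all $\theta,\theta'\in F$,
$$\langle T_\theta(z)-T_{\theta'}(z'),\,\theta-\theta'\rangle\ge0\quad\text{for almost all }(z,z').\tag{4.2}$$
Each constraint (4.2) is convex and closed, hence weakly closed. Write $r(T)=\mathbb E\|Z-T(Z)\|^2$.

**Lemma 4.1.** *Let $F\subset\Theta$ be finite, and let $p$ be a strictly positive probability vector on $F$. Some monotone family satisfies $\sum_\theta p_\theta\,r(T_\theta)\le R$.*

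*Proof.* Let $G\sim\mathsf N(0,I_n)$. Consider the convex function
$$(c_\theta)_{\theta\in F}\longmapsto\mathbb E\max_{\theta\in F}\{\langle G,\theta\rangle-c_\theta\}+\sum_\theta p_\theta c_\theta .$$
It is unchanged when a constant is added to all $c_\theta$, and it is at least $(\min p)(\max c-\min c)$. So it has a minimizer. It is differentiable because ties have probability zero. At the minimizer, the closed convex cells
$$\Omega_\theta=\{g:\ \langle g,\theta\rangle-c_\theta\ge\langle g,\theta'\rangle-c_{\theta'}\ \text{ for all }\theta'\in F\}$$
therefore satisfy $\mathbb P\{G\in\Omega_\theta\}=p_\theta$. This is the classical semi-discrete transport construction [AHA98].

Let $T_\theta$ be the projection onto $w\Omega_\theta$. Adding the defining inequalities of two cells gives (4.2).

Assign each $\theta\in F$ to one subspace $V_{j(\theta)}$ containing it. Let $\hat\theta$ label the cell containing $G$, and let $\hat\jmath=j(\hat\theta)$. Split $G=U+W$ with $U\in V_{\hat\jmath}$ and $W\in V_{\hat\jmath}^\perp$.

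The key point is that *$\hat\theta$ is a function of $(\hat\jmath,U)$*. Indeed, it is the unique maximizer of $\langle U,\theta\rangle-c_\theta$ among the points assigned to $V_{\hat\jmath}$. So, conditionally on $(\hat\jmath,U)$, the vector $U+W$ stays in a single cell.

We now bound the conditional entropy of $W$ from below. Given $\hat\jmath=j$, the law of $G$ has relative entropy $\log(1/\mathbb P\{\hat\jmath=j\})$ with respect to the standard Gaussian. The average of this quantity is at most $H$, and likewise
$$\mathsf h(G\mid\hat\jmath)\ge\tfrac n2\log(2\pi e)-H.$$
Put $a=\mathbb E\|U\|^2/k$. The Gaussian maximum-entropy bound gives $\mathsf h(U\mid\hat\jmath)\le\frac k2\log(2\pi ea)$. Projection decreases relative entropy, so
$$H\ge\tfrac k2(a-1-\log a)\ge\tfrac k2(\sqrt a-1)^2.$$
Thus $\sqrt a\le1+\sqrt{2H/k}$, and the chain rule yields
$$\mathsf h(W\mid\hat\jmath,U)\ge\tfrac d2\log(2\pi e)-H^+.\tag{4.3}$$

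Fix a value of $(\hat\jmath,U)$, and let $\mathsf h_{\hat\jmath,U}$ be the entropy of the conditional law of $W$. Couple $W$ to a standard Gaussian in $V_{\hat\jmath}^\perp$ by (4.1). Complete that Gaussian to $Z$ with an independent standard Gaussian in $V_{\hat\jmath}$. Since $w(U+W)\in w\Omega_{\hat\theta}$,
$$r(T_{\hat\theta})\le n-2wd\,\frac{e^{\mathsf h_{\hat\jmath,U}/d}}{\sqrt{2\pi e}}+w^2\,\mathbb E\big[\|G\|^2\mid\hat\jmath,U\big].$$
Average over $(\hat\jmath,U)$. By Jensen's inequality, (4.3) and the identity $d\,e^{-H^+/d}=nw$, the average is at most $n-2nw^2+nw^2=R$. $\square$

### 4.2 Derivation of Theorems 2.2 and 3.1

*Removing the prior.* For finite $F$, let $\mathcal R\subset[0,\infty)^F$ consist of the vectors that dominate $(r(T_\theta))_{\theta\in F}$ for some monotone family. This set is convex and upward closed. It is closed, by weak compactness of balls in $L^2$.

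Suppose $(R,\dots,R)\notin\mathcal R$. Separation gives a probability vector $p$ with $\inf_{r\in\mathcal R}\langle p,r\rangle>R$. Because $r\ge0$, the strict inequality persists when $p$ is mixed with a little of the uniform distribution. This contradicts Lemma 4.1.

Hence every finite $F$ carries a monotone family inside the weakly compact ball $\mathcal B=\{T:r(T)\le R\}$. By Tychonoff's theorem there is a monotone family $(T_\theta)_{\theta\in\Theta}$ in $\mathcal B$.

*Passing to a support function.* Let $K_0$ be the closed convex hull of the union of the essential ranges of the $T_\theta$. Fix $\theta\in\Theta$. Let $T^\infty_\theta\in\mathcal B$ be a weak limit of $T_{s\theta}$ along a sequence $s\to\infty$. It takes values in $K_0$ almost surely.

If $g'$ lies in the essential range of some $T_{\theta'}$, then (4.2) gives
$$\langle T_{s\theta}(Z)-g',\,\theta-\theta'/s\rangle\ge0\quad\text{almost surely}.$$
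In the limit, $\langle T_\theta^\infty(Z),\theta\rangle\ge\langle g',\theta\rangle$ almost surely. Taking the supremum over $g'$ shows that $T_\theta^\infty(Z)\in K_0(\theta)$ almost surely.

*Symmetrizing.* Let $K$ be the closure of $(K_0-K_0)/2$. The map
$$z\mapsto\tfrac12\big(T^\infty_\theta(z)-T^\infty_{-\theta}(-z)\big)$$
takes values in $K(\theta)$, and it belongs to $\mathcal B$ by convexity. This proves Theorem 2.2.

For Theorem 3.1, take $\Theta=\{Ax:\|x\|_0\le k\}$ and $J(x)=\varphi_K(Ax)$. This function is even, sublinear and finite on the coordinate vectors, so it is a seminorm. Lemma 2.1 completes the proof. $\square$

### 4.3 Averaging over nearby matrices

We need a bounded and measurable version of the sets just constructed.

**Lemma 4.2.** *For all large $m$ and $1\le k<m$, there is a Borel map $\Gamma\mapsto K_\Gamma$ from $m\times N$ matrices to symmetric compact convex subsets of the ball of radius $3\sqrt m$, such that for all $\Gamma$ and all $k$-sparse $x$,*
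$$\mathbb E\operatorname{dist}^2\big(Z,K_\Gamma(\Gamma x)\big)\le R_m:=m\big(1-w(m,k,H)^2\big)+1.\tag{4.4}$$

*Proof.* Take $K$ from Theorem 2.2 and intersect it with the ball. By Jensen's inequality, each face $K(\Gamma x)$ contains a point of norm at most $\sqrt m$. So the new face is the old face intersected with the ball.

The projection of $Z$ onto the old face lies in the ball when $\|Z\|\le2\sqrt m$. Otherwise the distance to the new face is at most $\|Z\|+\sqrt m$. The second case contributes $o(1)$, which gives (4.4).

The function $(\Gamma,K,z)\mapsto\operatorname{dist}(z,K(\Gamma x))$ is lower semicontinuous for the Hausdorff metric, because limits of maximizers are maximizers. By Fatou's lemma, the admissible pairs $(\Gamma,K)$ form a closed set. Its sections are nonempty subsets of a compact metric space, so the Kuratowski–Ryll-Nardzewski theorem gives a Borel selection. $\square$

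For independent matrices $\Gamma,B$ with iid $\mathsf N(0,1)$ entries, put
$$\Gamma_t=\sqrt{1-t}\,\Gamma+\sqrt t\,B.$$
We write $\mathbb E_B$ for expectation over $B$ alone. The next lemma is an $L^2$ Littlewood–Paley estimate (cf. [Ste70]).

**Lemma 4.3.** *Let $\Gamma,B$ be $m\times p$, and let $F:\mathbb R^{m\times p}\to\mathbb R^m$ be bounded and Borel. Then*
$$\sum_{t\in\{1/2,\,1/4,\,\dots\}}\mathbb E\,\big\|\mathbb E_B[B^TF(\Gamma_t)]\big\|^2\le2m\,\mathbb E\|F(\Gamma)\|^2.$$

*Proof.* By Cauchy–Schwarz,
$$\|\mathbb E_B[B^TF(\Gamma_t)]\|^2=\sum_i\Big(\sum_a\mathbb E_B[B_{ai}F_a(\Gamma_t)]\Big)^2\le m\sum_a\big\|\mathbb E_B[B\,F_a(\Gamma_t)]\big\|_{\rm F}^2 .$$
Let $f=\sum_qf_q$ be the Hermite decomposition of a bounded scalar function. Then $\mathbb E_Bf(\Gamma_t)=\sum_q(1-t)^{q/2}f_q(\Gamma)$. Differentiating the Gaussian kernel gives
$$\mathbb E_B[Bf(\Gamma_t)]=\sqrt{t/(1-t)}\;\nabla_\Gamma\,\mathbb E_Bf(\Gamma_t).$$
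Hence
$$\mathbb E\,\|\mathbb E_B[Bf(\Gamma_t)]\|_{\rm F}^2=\sum_{q\ge1}qt(1-t)^{q-1}\,\mathbb Ef_q^2 .$$
Finally, $qt(1-t)^{q-1}\le2\int_{t/2}^tq(1-s)^{q-1}ds$, so these coefficients sum to at most $2$ over dyadic $t$. $\square$

**Parameters.** Choose $\gamma\in(0,1-\rho)$ so small that, with $m=\lfloor(1-\gamma)n\rfloor$,
$$8b:=\lim\frac mn\,w(m,k,H)^2>w_*^2-\frac\alpha2 .$$
Note that $b>0$. Set
$$\tau=b\sqrt{\gamma\delta}/8,\qquad s=\alpha/200.$$
Fix an integer $L$ with
$$\frac5{\tau\sqrt L}\le\frac\alpha4,\qquad\frac{18}{Ls^4\tau^2}\le\frac\alpha4.\tag{4.5}$$
Choose distinct $t_1,\dots,t_L\in\{1/2,1/4,\dots\}$ so small that
$$\eta_i:=\sqrt{t_i/(1-t_i)}\le\min\{b/3,\ \sqrt\gamma/8\}.$$
Let $\kappa$ be the harmonic mean of the $\eta_i$, and put $p_i=\kappa/(L\eta_i)$. Then $\sum_ip_i=1$ and $\kappa\le\sqrt\gamma/8$. Apart from $m$, none of these numbers depends on $N$.

**The norm.** Let $A_1$ consist of the first $m$ rows of $A$, and $A_2$ of the others. Put $\Gamma=\sqrt nA_1$ and define
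$$J^\circ(x)=\sum_{i=1}^L\frac{p_i}{\sqrt{n(1-t_i)}}\;\mathbb E_B\,\varphi_{K_{\Gamma_{t_i}}}(\Gamma_{t_i}x),\qquad J_A(x)=J^\circ(x)+s\kappa\tau\sqrt n\,\|x\|.\tag{4.6}$$
Since $\Gamma_{t_i}/\sqrt{n(1-t_i)}=A_1+\eta_iB/\sqrt n$, the seminorm $J^\circ$ satisfies
$$J^\circ(x)\le3\sqrt n\,\big(\|A_1x\|+\kappa\|x\|\big).\tag{4.7}$$

### 4.4 Derivation of Theorem 3.2

Fix a $k$-sparse $x^0$. All limits below are uniform in $x^0$.

Item 1 follows from (4.6) and (4.7), because $\|A\|_{\rm op}\le2+\delta^{-1/2}$ with probability tending to one. All solutions of (1.2) have the same fit and the same penalty. The unit ball of $J_A$ is strictly convex, so the solution is unique.

**Step 1: A family of subgradients.** Let $T(\Gamma',\zeta)$ be the projection of $\zeta\in\mathbb R^m$ onto $K_{\Gamma'}(\Gamma'x^0)$. It is Borel, since it equals $\zeta$ minus the gradient of half the squared distance. Its norm is at most $3\sqrt m$.

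Put $S_i=T(\Gamma_{t_i},\zeta_i)$, where the vectors $\zeta_i$ may depend on $B$. The subgradient inequality for each support function in (4.6) gives
$$J^\circ(x^0+h)-J^\circ(x^0)\ge\langle g,A_1h\rangle+\kappa\sqrt n\,\langle u,h\rangle\qquad\text{for all }h,\tag{4.8}$$
where
$$g=\sum_ip_i\,\mathbb E_BS_i,\qquad\|g\|\le3\sqrt n,\qquad u=\frac1{Ln}\sum_i\mathbb E_B[B^TS_i].$$
We make two choices of the $\zeta_i$. The first steers $u$ in a prescribed direction. The second, in Step 4, makes $u$ small.

**Step 2: Steering.** Fix a unit vector $v\in\mathbb R^N$ and take
$$\zeta_i=\big(\sqrt{1-t_i}\,B-\sqrt{t_i}\,\Gamma\big)v .$$
This is a standard Gaussian vector independent of $\Gamma_{t_i}$. Write the resulting $u$ as $u(v)=\ell(v)v+e(v)$, with $e(v)\perp v$.

*The orthogonal part.* Let $\Gamma^\perp,B^\perp$ be the restrictions of $\Gamma,B$ to $v^\perp$. Then
$$S_i=F(\Gamma^\perp_{t_i};\omega_i),\qquad\omega_i=(\Gamma_{t_i}v,\zeta_i),$$
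for a function $F$ that does not depend on $i$. Each $\omega_i$ is standard Gaussian in $\mathbb R^{2m}$ and independent of $(\Gamma^\perp,B^\perp)$.

Apply Jensen's inequality in $i$ and in $\omega_i$, and then Lemma 4.3 for each fixed value of $\omega$. This gives
$$\mathbb E\|e(v)\|^2\le\frac{2m\cdot9m}{Ln^2}\le\frac{18}L.\tag{4.9}$$

*The parallel part.* We have $2\langle\zeta_i,S_i\rangle\ge\|\zeta_i\|^2-\|\zeta_i-S_i\|^2$. Given $\Gamma_{t_i}$, the distance $\|\zeta_i-S_i\|$ is a $1$-Lipschitz function of $\zeta_i$ with mean at most $\sqrt{R_m}$. Also $m-R_m=(8b+o(1))n$. By Gaussian concentration, with probability tending to one,
$$\langle\zeta_i,S_i\rangle\ge3bn\qquad\text{and}\qquad\|\Gamma_{t_i}v\|\le\sqrt n .$$
Since $Bv=\sqrt{1-t_i}\,\zeta_i+\sqrt{t_i}\,\Gamma_{t_i}v$ and $\sqrt{t_i}\le b/3$, on this event
$$\langle Bv,S_i\rangle\ge2bn-bn=bn.$$
The variables $\langle Bv,S_i\rangle/n$ are bounded in $L^2$. Hence $\mathbb E(b-\ell(v))_+\to0$, uniformly in $v$.

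Put $\varrho(v)=\|e(v)\|+(b-\ell(v))_+$. For large $N$ we have $\mathbb E\varrho(v)\le5/\sqrt L$. Now let $v$ be uniform on the sphere. By Markov's inequality and (4.5), with probability at least $1-\alpha/4$ over $A_1$,
$$\mathbb E_v\,\varrho(v)\le\tau.\tag{4.10}$$

**Step 3: The remaining rows.** Let $\psi(h)$ be the directional derivative of $J^\circ$ at $x^0$. Consider the compact set
$$D=\big\{h:\ \|h\|=1,\ \psi(h)\le\sqrt n\,(\kappa\tau-3\|A_1h\|)\big\}.$$
It depends on $A$ only through $A_1$.

For $h\in D$, (4.8) gives $\langle u(v),h\rangle\le\tau$ for every unit $v$. If $\langle v,h\rangle\ge0$, then $\langle u(v),h\rangle\ge b\langle v,h\rangle-\varrho(v)$. So in all cases
$$\langle v,h\rangle\le\big(\tau+\varrho(v)\big)/b.$$
Under (4.10), either $D$ is empty or its Gaussian width satisfies
$$\omega(D):=\mathbb E\max_{h\in D}\langle Z,h\rangle\le\frac{2\tau\sqrt N}b=\frac14\sqrt{\gamma\delta N}.$$

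Gordon's theorem ([Gor88]; see [Tro15, Proposition 3.3]) states the following. For a $q\times N$ standard Gaussian matrix $G$ and a fixed subset $D$ of the sphere,
$$\inf_{h\in D}\|Gh\|\ge\sqrt{q-1}-\omega(D)-t$$
with probability at least $1-e^{-t^2/2}$. Apply it to $\sqrt nA_2$, where $q=n-m\ge\gamma n$. With conditional probability tending to one,
$$\|Ah\|\ge\sqrt\gamma/2\ge4\kappa\qquad\text{for all }h\in D.$$
For such $h$, (4.7) and $\tau\le1$ give
$$\psi(h)\ge-J^\circ(h)\ge-3\sqrt n\,(\|Ah\|+\kappa)\ge\sqrt n\,(\kappa\tau-4\|Ah\|).$$
For unit vectors outside $D$, the same lower bound holds by the definition of $D$.

Write $\Delta(h)=J_A(x^0+h)-J_A(x^0)$. Convexity, homogeneity and $s\le1/2$ now give
$$\Delta(h)\ge\sqrt n\,\big(\tfrac12\kappa\tau\|h\|-4\|Ah\|\big)\qquad\text{for all }h.\tag{4.11}$$
This proves item 2. The first bound in item 3 follows from (3.2) with $E=0$ and $\lambda=\sigma$.

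**Step 4: The fit.** Let $\xi$ consist of the first $m$ entries of $z^0/\sigma$, and take $\zeta_i=\xi$ for all $i$. By (4.4) and Jensen's inequality, $\mathbb E_\xi\|\xi-g\|^2\le R_m$ for every $A_1$. By Lemma 4.3, applied for fixed $\xi$, we have $\mathbb E\|u\|^2\le18/L$.

Let $\mathcal E=\{\|u\|>s\tau\}$. By (4.5), with probability at least $1-\alpha/4$ over $A_1$, we have $\mathbb P_\xi(\mathcal E)\le s^2$.

Off $\mathcal E$, (4.8) gives
$$\Delta(h)\ge\langle g,A_1h\rangle-2s\kappa\tau\sqrt n\,\|h\|.$$
Add $4s$ times (4.11), divide by $1+4s$, and use $\|g\|\le3\sqrt n$. The result is
$$\Delta(h)\ge\langle g,A_1h\rangle-28s\sqrt n\,\|Ah\|.$$
On $\mathcal E$, (4.11) alone gives $\Delta(h)\ge\langle g,A_1h\rangle-7\sqrt n\,\|Ah\|$.

For $h=\hat x-x^0$, inequality (2.1) reads $\|Ah\|^2\le\langle z^0,Ah\rangle-\sigma\Delta(h)$. Therefore
$$\|Ah\|/\sigma\le\|z^0/\sigma-(g,0)\|+28s\sqrt n+7\sqrt n\,\mathbf 1_{\mathcal E}.$$
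The $L^2$ norm of the right side over $z^0$ is at most $\sqrt{R_m+n-m}+35s\sqrt n$. We have $R_m+n-m=(1-8b+o(1))n$ and $70s+(35s)^2<\alpha/2$. So the square of this norm is at most $(1-w_*^2+\alpha)n$ for large $N$.

The excluded events have total probability at most $\alpha/2+o(1)$. This proves Theorem 3.2. $\square$

### 4.5 Derivation of Corollary 3.3

Apply Theorem 3.2 with some $\rho'\in(\rho,1)$, with $k=\lfloor\rho'n\rfloor$ and with $\alpha=1/8$. The signal is $k$-sparse with probability tending to one.

Let $Q(x)$ be the sum of the $\lceil N^{2/3}\rceil$ largest values of $x_i^2$. Finite variance gives $\mathbb EQ(x^0)=o(N)$. Choose $\varepsilon_N\to0$ so that $Q(x^0)\le\varepsilon_NN$ with probability tending to one.

Call a pair $(A,x)$ *good* if $Q(x)\le\varepsilon_NN$ and items 1 and 2 of Theorem 3.2 hold at $x$. For large $N$, the pair $(A,x^0)$ is good with probability at least $3/4$. So the matrices with $\mathbb P(\text{good}\mid A)\ge1/2$ form a set of probability at least $1/2$. Choose a compact subset $\mathcal A$ of probability at least $1/3$.

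Let $A^*$ be a Borel choice of a point of $\mathcal A$ nearest to $A$ in Frobenius norm, and define $J_{A,\nu}=J_{A^*}$. The entries of $A$ have variance $1/n$, so Gaussian concentration gives $\|A-A^*\|_{\rm F}\to0$ in probability.

Given $A$, the vectors $x$ for which $(A^*,x)$ is good have $\nu^{\otimes N}$-measure at least $1/2$. Apply the bounded-differences inequality to the Hamming distance from this set. With probability tending to one, some such vector $x^*$ differs from $x^0$ in at most $N^{2/3}$ coordinates, and $\|x^0-x^*\|^2\le4\varepsilon_NN$.

Thus, with probability tending to one:

* $y=Ax^*+z^*$ with $\|z^*\|\le2\sigma\sqrt n$;
* (3.1) holds at $x^*$ for the norm $J_{A^*}$ and the matrix $A$, with constant $c/2$.

By (3.2), $\|\hat x-x^*\|\le36\sigma\sqrt n/c$. The corollary follows. $\square$

## 5 Optimality

We prove Proposition 3.4, taking $\sigma=1$.

### 5.1 Above $\rho=1$

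Fix a support $S$ of size $k>n$, and draw $x^0_S\sim\mathsf N(0,t^2I)$. Given $A$, the component of $x_S^0$ in $\ker A_S$ is independent of $y$. The Bayes risk is therefore at least $(k-n)t^2$. Letting $t\to\infty$ proves (a).

### 5.2 The sparse limit

Under the assumptions of (b), $k/n\to0$ and $2H^+/n\to\beta$. Hence $w^2\to e^{-\beta}$, and Theorem 3.1 gives the upper bound. Lemma 4.2 makes the estimator measurable in $A$ at negligible cost.

The lower bound is a random-coding calculation of the kind behind the all-or-nothing phenomenon [RXZ19]. We include it for completeness.

Let $S$ be a uniform $k$-subset, and let $x^0=a\mathbf 1_S$ with $a^2=nP/k$. Write $I(P)$ for the mutual information between $x^0$ and $y$ given $A$. The Gaussian capacity bound gives $I(P)\le\frac n2\log(1+P)$.

Let $f_v$ be the density of $\mathsf N(0,vI_n)$. The density $p(y\mid A)$ is the average of $f_1(y-aA\mathbf 1_{S'})$ over all $k$-subsets $S'$. Group these subsets by $E=S'\cap S$. Each group has weight at most $(k/N)^{|E|}$. Jensen's inequality over the columns outside $S$ gives
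$$\mathbb E\log p(y\mid A)\le\mathbb E\log\sum_{E\subset S}(k/N)^{|E|}f_{v_E}(y-aA\mathbf 1_E),\qquad v_E=1+P\Big(1-\frac{|E|}k\Big).$$

Each $X_E=\|y-aA\mathbf 1_E\|^2/v_E$ has the $\chi_n^2$ law, so $\mathbb Ee^{t(n-X_E)}\le e^{nt^2}$ for $t\ge0$. Hence $\mathbb E\max_E(n-X_E)\le2\sqrt{nk\log2}$, and
$$I(P)\ge\min_{0\le q\le1}\Big\{\frac n2\log\big(1+(1-q)P\big)+qk\log\frac Nk\Big\}-k\log2-\sqrt{nk\log2}.$$
The expression in braces is concave in $q$, so its minimum is at an endpoint. With $P_*=e^\beta-1$ we obtain $I(P_*)\ge\frac n2\log(1+P_*)-o(n)$.

By the I-MMSE identity [GSV05], $I$ is concave and the Bayes risk for estimating $Ax^0$ equals $2PI'(P)$. For fixed $P<P_*$ this risk is at least
$$2P\,\frac{I(P_*)-I(P)}{P_*-P}\ge\frac{nP}{1+P_*}-o(n).$$
Letting $P\uparrow P_*$ gives $P_*/(1+P_*)=1-e^{-\beta}$. $\square$

## 6 Extensions

The same construction adapts to an unknown model size.

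**Proposition 6.1.** *Let $V_j\subset\mathbb R^n$ be finitely many subspaces of dimensions $k_j$. Let $\pi_j>0$ with $\sum_j\pi_j\le1$, and fix $\varepsilon>0$. There is a symmetric closed convex set $K$ such that, for every $j$ and every $\theta\in V_j$,*
$$\mathbb E\operatorname{dist}^2(Z,K(\theta))\le R^{(j)}:=2(1+\varepsilon)\log\frac1{\pi_j}+C_\varepsilon k_j,$$
*where $C_\varepsilon=1+(1+\varepsilon)\log(1+1/\varepsilon)$.*

*Proof.* Follow Lemma 4.1 with two changes. Assign $\theta$ to a subspace containing it with the least $R^{(j)}$, and project onto $\Omega_\theta$ without rescaling.

Condition on $\hat\jmath=j$. Put $H_j=\log(1/\mathbb P\{\hat\jmath=j\})$, and write $\mathbb E\|U\|^2=k_ja$, with $a=1$ if $k_j=0$. Let $H_j'$ be the relative entropy of $U$ with respect to the standard Gaussian on $V_j$. As before,
$$\tfrac{k_j}2(a-1-\log a)\le H_j'\le H_j.$$
By Talagrand's inequality [Tal96], the squared quadratic transport distance to the standard Gaussian is at most twice the relative entropy. Apply this to $W$ given $U$:
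$$\begin{aligned}\mathbb E[r(T_{\hat\theta})\mid\hat\jmath=j]&\le k_j(1+a)+2(H_j-H_j')\\&\le2(1+\varepsilon)H_j+k_j\big[1+a-(1+\varepsilon)(a-1-\log a)\big].\end{aligned}$$
The bracket is largest at $a=1+1/\varepsilon$, where it equals $C_\varepsilon$.

Gibbs' inequality gives $\mathbb EH_{\hat\jmath}\le\mathbb E\log(1/\pi_{\hat\jmath})$. Hence
$$\sum_\theta p_\theta\,r(T_\theta)\le\sum_\theta p_\theta R^{(j(\theta))}.$$
The bound $R^{(j(\theta))}$ is invariant under nonzero scaling of $\theta$. So Section 4.2 applies with this bound in place of $R$. $\square$

For sparse regression, take $\pi_S=2^{-|S|-1}\binom N{|S|}^{-1}$. By Lemma 2.1, a single seminorm then satisfies an oracle inequality at all sparsity levels at once, for any given matrix.

## 7 Relations with Convex Regularization and Model Selection

### 7.1 Limits of convex penalties

For a fixed convex penalty, the noiseless Gaussian threshold is the statistical dimension of its descent cone [CRPW12, ALMT14]. Celentano and Montanari [CM22] showed that symmetric convex penalties independent of the design can fall strictly short of Bayes message passing. Traonmilin, Gribonval and Vaiter [TGV24] established the optimality of $\ell_1$ under criteria that do not involve a particular matrix. Matrix-dependent norms have been proposed before, for example the trace Lasso [GOB11], with the aim of handling correlated columns.

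Theorem 3.2 shows that convexity, homogeneity and good conditioning together impose no phase boundary below $\rho=1$. A lower bound at $\rho_{\rm MSE}$ needs a further restriction, such as on how the penalty depends on $A$ or on the cost of evaluating it.

### 7.2 Prediction under arbitrary designs

Prediction risk of order $\sigma^2k\log(eN/k)$ for arbitrary $A$ is classical for nonconvex model selection [BiM01] and for exponential weighting [LB06, RT11]. Convex penalties were known to reach the sharp constant $2$ for Gaussian designs with $k\log(N/k)=o(n)$ [SC16, GGWM24].

For general designs, the sparse-regression literature contains several negative results. A compatibility condition is necessary for the LASSO [Bel18]. All coordinate-separable convex penalties fail on some designs [ZWJ17], and the LASSO can fail after every change of basis [KKMR21]. To our knowledge, Theorem 3.1 is the first result showing that some convex penalty, fixed before $y$ is seen, succeeds on every design.
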